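# JAMMING OF GENERALIZED GRADIENT DESCENT AT EXCLUSION CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when descent along generalized gradients can jam persistently on $f+\psi$, where $f\colon\mathbb R^n\to\mathbb R$ is smooth and $\psi$ is a maximum of minima of finitely many smooth functions in general position. Exact penalty functions for exclusion constraints have this form. The answer depends on one local configuration, the *delta*, known in combinatorial optimization as the degenerate projective plane. If $\psi$ has no delta point, then for a Baire generic $C^\infty$ cost $f$ and almost every initial point the descent trajectory is unique and, if bounded, converges to a strict local minimizer. If $\psi$ has a delta point, then for an open set of costs and an open set of initial points one of the trajectories converges to a point which is not a local minimizer. Exclusion regions which share no faces never produce a delta point. A corresponding alternative is proved for a class of discrete algorithms with sufficiently short, vanishing, nonsummable steps.

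## 1. INTRODUCTION

Our starting point is the problem

$$\min\{f(x)\mid x\notin R_j,\ j\in J\},\qquad R_j\triangleq\{x\in\mathbb R^n\mid \phi^k(x)>0\text{ for all }k\in I_j\}.\tag{1}$$

We call the functions $\phi^k$ *faces*. A conventional constraint is a region with one face. The sets $I_j$ may overlap, as happens when a nonconvex obstacle is assembled from convex parts. Mayne and Polak [1] treat (1) by means of the exact penalty function

$$\gamma_c(x)\triangleq f(x)+c\max\{0,\ \max_{j\in J}\min_{k\in I_j}\phi^k(x)\}.\tag{2}$$

They warn that a method which uses the Clarke generalized gradient [2] may jam at a corner which is not a local minimizer. Their remedy examines one search direction for each nearly active choice of faces, and there can be exponentially many choices.

We ask whether such jamming is an accident, removable by a small change of the cost and the initial point, or whether it can persist.

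For a smooth function, a nondegenerate saddle point attracts only a null set, because the gradient flow consists of diffeomorphisms. That argument fails here, since sliding along a face merges trajectories. For example, let $f(x)=-x_1$, $c=2$, $R_1=\{x_2<x_1<0\}$ and $R_2=\{x_1>1+|x_2|\}$. All trajectories starting near $(-2,-1)$ slide along $R_1$ to the origin. They then follow the axis together to the tip of $R_2$, where they can jam. A small tilt of $f$ destroys this example. It is not evident that a small perturbation always suffices, since a trajectory may merge with others and change faces many times.

We show that there is exactly one obstruction. Suppose that near some point the penalty term is

$$\max\Big\{\min_{k\in V}\phi^k,\ \min\{\phi^b,\max_{k\in V}\phi^k\}\Big\},\qquad |V|\ge2,\quad b\notin V,\tag{3}$$

with all these faces equal at the point. For $|V|=2$ this is the median of three faces. The set on which the faces in $V$ agree is a valley where $\phi^b$ lies above them and a ridge where $\phi^b$ lies below. The valley collects an open set of trajectories and delivers them exactly onto the ridge. For smooth faces in general position, Theorems 1 and 2 show that jamming can persist if and only if such a point exists. The index pattern in (3) is Lehman's degenerate projective plane, or delta, which is an obstruction to integrality in covering problems [3, 4].

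The closest earlier results concern stochastic methods. Davis, Drusvyatskiy and Jiang [5] prove that the subgradient method with added noise avoids non-minimizers for almost every linear tilt of a definable, Clarke regular function. Bianchi, Hachem and Schechtman [6] treat weakly convex functions. The question of dispensing with noise is raised in [5]. Li [7] and Li and Hu [8] show that, without regularity, bounded noise need not prevent convergence to a non-minimizer.

Our results require neither noise nor Clarke regularity, and they give a necessary and sufficient condition. In return, they concern max-min functions only, use smooth rather than linear perturbations of the cost, and, in discrete time, restrict the step lengths according to the initial point.

Several techniques are borrowed. Proposition 3 is a form of finite identification of an active manifold [9]. Proposition 5 is analogous to the non-Zeno theorems for complementarity systems [10]. The local perturbation in Theorem 1 follows Smale [11], and Theorem 3 uses the differential inclusion method of [12].

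## 2. PRELIMINARIES

Fix finitely many $C^\infty$ functions $\phi^k\colon\mathbb R^n\to\mathbb R$ and nonempty index sets $I_j$. Let

$$\psi\triangleq\max_{j\in J}\min_{k\in I_j}\phi^k,\qquad \gamma\triangleq f+\psi,\qquad \gamma^k\triangleq f+\phi^k.$$

The function (2) takes this form if the faces are multiplied by $c$ and a face $\phi^0\equiv0$, with $I_0=\{0\}$, is adjoined. The cost $f$ ranges over $C^\infty(\mathbb R^n)$, with the topology of uniform convergence of each derivative on compact sets.

Let $T(x)\triangleq\{k\mid\phi^k(x)=\psi(x)\}$. The following is assumed throughout.

**General Position.** For every $x$, the vectors $\nabla\phi^k(x)$, $k\in T(x)$, are affinely independent. □

By Sard's theorem, this holds after almost any choice of constants is added to the faces. It implies that $|T(x)|\le n+1$, and that $|T(x)|=1$ for almost every $x$.

The *pattern* $\mathcal C$ is the family of inclusion-minimal sets among the $I_j$. A *minor* of a pattern is formed from two disjoint sets of indices $D$ and $U$: discard the members which meet $D$, remove the elements of $U$ from the others, and keep the minimal sets that result. A *delta* is a pattern of the form

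$$\{V\}\cup\{\{k,b\}\mid k\in V\},\qquad |V|\ge2,\quad b\notin V.$$

It has $|V|+1$ elements.

The *local pattern* $\mathcal C(x)$ is the minor of $\mathcal C$ with $D=\{k\mid\phi^k(x)<\psi(x)\}$ and $U=\{k\mid\phi^k(x)>\psi(x)\}$. Near $x$,

$$\psi=\max_{I\in\mathcal C(x)}\min_{k\in I}\phi^k.$$

For $x'$ near $x$, $\mathcal C(x')$ is the minor of $\mathcal C(x)$ determined in the same way by the values at $x'$. Let $A(x)\subset T(x)$ be the union of the members of $\mathcal C(x)$.

We call $x$ *regular* if every member of $\mathcal C(x)$ is a singleton, and a *delta point* if $\mathcal C(x)$ is a delta. The regular points form an open set. We call $x$ *critical* if $0\in\partial\gamma(x)$, where $\partial\gamma$ is the Clarke generalized gradient.

**Proposition 1**

(a) $\partial\gamma(x)=\operatorname{co}\{\nabla\gamma^k(x)\mid k\in A(x)\}$.

(b) If $\mathcal C(x)$ has a delta minor, there are delta points arbitrarily near $x$.

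**Proof**

By general position, the faces in $T(x)$ can be put in any order, with any prescribed equalities, at points arbitrarily near $x$.

(a) The inclusion $\subset$ is standard [2]. Let $k\in I\in\mathcal C(x)$. Put the other faces of $I$ above $\phi^k$, and those of $T(x)\setminus I$ below it. Near such a point $\gamma=\gamma^k$, which gives the reverse inclusion.

(b) Put the faces in $D$ below, and those in $U$ above, a common value of the remaining faces of $T(x)$. □

For a nonempty index set $V$, let $M_V$ be the set on which the $\phi^k$, $k\in V$, are equal and have affinely independent gradients. It is empty or a manifold of dimension $n+1-|V|$, and it does not depend on $f$. Let $\gamma^V$ be the common restriction of the $\gamma^k$, $k\in V$, to $M_V$.

The gradient $v_V$ of $\gamma^V$ on $M_V$ is the point of least norm in the affine hull of the $\nabla\gamma^k$, $k\in V$. We write

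$$v_V=\sum_{k\in V}\mu^V_k\nabla\gamma^k,\qquad \sum_{k\in V}\mu^V_k=1.$$

For $b\notin V$, let $h_b\triangleq\gamma^b-\gamma^V$ on $M_V$. Its nonsingular zeros form $M_{V\cup\{b\}}$. If $L_V$ denotes differentiation along $v_V$, then

$$L_Vh_b=\langle\nabla\gamma^b,v_V\rangle-\|v_V\|^2.\tag{4}$$

A *trajectory* is a locally Lipschitz solution of

$$\dot x(t)\in-\partial\gamma(x(t))\quad\text{for almost all }t.\tag{5}$$

We use the following standard facts [13]. A trajectory starts from every point, and a maximal one is defined for all $t\ge0$ or is unbounded. If $f_i\to f$, then corresponding trajectories lying in a fixed ball have a subsequence converging locally uniformly to a trajectory for $f$.

**Proposition 2**

(a) Along a trajectory, for almost all $t$ and with $T=T(x(t))$,
$$\dot x=-v_T(x),\qquad \frac{d}{dt}\gamma(x)=-\|\dot x\|^2.$$
The multipliers $\mu^T_k(x)$ are then nonnegative and vanish outside $A(x)$.

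(b) If $\gamma$ is replaced by $\max_{k\in V}\gamma^k$, then (5) has at most one solution from each point. In particular, the trajectory from a regular point is unique for a short time.

**Proof**

(a) A Lipschitz function has derivative zero almost everywhere on its zero set. Hence, for almost all $t$, $\langle\nabla\gamma^k,\dot x\rangle=d\gamma/dt$ for every $k\in T$. By Proposition 1, $-\dot x$ is a convex combination of the $\nabla\gamma^k$, $k\in A(x)$. The assertions follow.

(b) On a ball, generalized gradients of a maximum of smooth functions satisfy $\langle g-g',x-x'\rangle\ge-C\|x-x'\|^2$. Apply Gronwall's inequality. □

**Proposition 3**

Let $V\subset A(z)$ and $v\triangleq v_V(z)$. Suppose that $\mu_k\triangleq\mu^V_k(z)>0$ for all $k\in V$, and that $\langle\nabla\gamma^k(z),v\rangle\ge\|v\|^2$ for all $k\in A(z)$. Let

$$W\triangleq\psi-\sum_{k\in V}\mu_k\phi^k.$$

There is a $\kappa>0$ such that, along any trajectory near $z$ and for almost all $t$,

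$$\text{either}\quad V\subset A(x(t))\text{ and }W=0,\qquad\text{or}\quad \dot W\le-\kappa.\tag{6}$$

In particular, $W$ is nonincreasing. The same $W$, $\kappa$ and neighbourhood serve for all costs near $f$.

**Proof**

If $V\subset A(x)$, then $W(x)=0$. Otherwise $u\triangleq-\dot x$ lies in the convex hull of the $\nabla\gamma^k(x)$, $k\in A'$, where $A'\subset A(z)$ and $V\not\subset A'$. By Proposition 2,

$$\dot W=-\|u\|^2+\Big\langle\sum_{k\in V}\mu_k\nabla\gamma^k(x),u\Big\rangle.$$

At $x=z$, for every $u$ in this hull, the right side equals

$$-\|u-v\|^2-\langle v,u-v\rangle\le-\|u-v\|^2.$$

By affine independence and the positivity of the $\mu_k$, the hull does not contain $v$. The result follows by compactness and continuity. □

Let $\mathcal G$ be the set of costs which satisfy the following for all $V$ and all $b\notin V$.

**(G1)** The critical points of $\gamma^V$ on $M_V$ are nondegenerate, and none lies in $M_{V\cup\{b\}}$.

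**(G2)** Zero is a regular value of the restriction to $M_{V\cup\{b\}}$ of each of the functions $L_Vh_b$ and $\mu^V_k$, $k\in V$.

**(G3)** The functions $L_Vh_b,\dots,L_V^nh_b$ have no common zero on $M_{V\cup\{b\}}$.

**Proposition 4**

(a) $\mathcal G$ is a $G_\delta$ set. For every $f$, $f+P\in\mathcal G$ for almost every polynomial $P$ of degree at most $n$.

(b) Let $f\in\mathcal G$, let $\bar x$ be critical, and let $S=T(\bar x)$. Then $v_S(\bar x)=0$, every $\mu^S_k(\bar x)$ is positive, and $A(\bar x)=S$. Some ball about $\bar x$ contains at most one critical point of $f'+\psi$ for every $f'$ near $f$.

(c) If $f\in\mathcal G$, every bounded maximal trajectory converges to a critical point. □

The proof is in the Appendix.

## 3. CHANGES OF FACE

The first result excludes an accumulation of changes of face from the left. It holds whether or not there are delta points.

**Proposition 5**

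Let $f\in\mathcal G$, and let $x(\cdot)$ be a trajectory on $[0,\tau]$, $\tau>0$. Then $T(x(t))$ is constant on some interval $(\tau-\varepsilon,\tau)$. □

The proof is in the Appendix.

For $f\in\mathcal G$, let $E_V\subset M_V$ be the union, over distinct $b,b'\notin V$ for (E1) and over $b\notin V$ otherwise, of the following sets.

**(E1)** The manifold $M_{V\cup\{b,b'\}}$.

**(E2)** The points of $M_{V\cup\{b\}}$ at which $L_Vh_b$, or some $\mu^V_k$, vanishes.

**(E3)** The zeros of $v_{V\cup\{b\}}$, provided $M_{V\cup\{b\}}$ has positive dimension.

By (G1) and (G2), $E_V$ is a finite union of submanifolds of codimension at least two in $M_V$.

Call a critical point of $\gamma^V$ a *saddle* if it is not a local minimizer of $\gamma^V$. Let $\Omega_V$ be the set of points of $M_V$ whose forward orbit under $-v_V$ meets $E_V$ or converges to a saddle. This set has measure zero in $M_V$. Indeed, the orbits through $E_V$ sweep out smooth images of manifolds of dimension less than $\dim M_V$, and the countably many saddles have stable manifolds of positive codimension.

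The next result is the only step which requires the absence of delta points.

**Proposition 6**

Suppose that $\psi$ has no delta point and $f\in\mathcal G$. Let $x(\cdot)$ be a trajectory such that $x(t)$ is regular and $T(x(t))=V$ for $t\in(\tau-\varepsilon,\tau)$. If $z\triangleq x(\tau)\notin E_V$, then the trajectory from $z$ is unique for a short time, and its points after $z$ are regular during that time.

**Proof**

If $z$ is regular, use Proposition 2. Suppose that it is not. Then $T(z)\ne V$, since otherwise $\mathcal C(z)$ would equal the local pattern just before $\tau$. As $z\notin E_V$, we have $T(z)=V\cup\{b\}$ for a single $b$.

Just before $\tau$, $x(\cdot)$ is an integral curve of $-v_V$ with nonnegative multipliers. By (E2), these are positive at $z$. Proposition 2(a) and regularity then show that the local pattern just before $\tau$ is $\{\{k\}\mid k\in V\}$.

(α) *The pattern at $z$.* Suppose that $h_b<0$ just before $\tau$. Then the members of $\mathcal C(z)$ which do not contain $b$ are the singletons $\{k\}$, $k\in V$. By minimality, the only other possible member is $\{b\}$. This makes $z$ regular, a contradiction.

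Hence $h_b>0$ just before $\tau$. By (E2) and (4),

$$\langle\nabla\gamma^b(z),v_V(z)\rangle>\|v_V(z)\|^2.\tag{7}$$

Removing $b$ from the members of $\mathcal C(z)$ must produce the singletons of $V$ as the minimal sets. Thus $\{b\}\notin\mathcal C(z)$, and $V$ splits into $V_1$ and $V_2$ such that $\{k\}\in\mathcal C(z)$ for $k\in V_1$ and $\{k,b\}\in\mathcal C(z)$ for $k\in V_2$.

By minimality, any further member is a set $S\subset V_2$ with $|S|\ge2$. Discarding the members which meet $V\setminus S$ would leave the delta on $S\cup\{b\}$, which Proposition 1(b) forbids. There is therefore no further member. Since $z$ is not regular, $V_2\neq\emptyset$, and near $z$

$$\psi=\min\Big\{\max_{k\in V}\phi^k,\ \max_{k\in V_1\cup\{b\}}\phi^k\Big\}.\tag{8}$$

(β) *Departure from $z$.* Take any trajectory leaving $z$ at time $\tau$. By (7), Proposition 3 applies, so $W$ is nonincreasing, with $W(z)=0$.

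Suppose that $W=0$ on $[\tau,t']$, where $t'>\tau$ is near $\tau$. By (6), $V\subset A(x(t))$ for almost all such $t$, so the trajectory lies in $M_V$. By Proposition 2, $-\dot x$ is almost everywhere the point of least norm in $\operatorname{co}\{\nabla\gamma^k\mid k\in T(x)\}$. By (7) and the positivity of the multipliers, this point is $v_V(x)$, whether or not $b\in T(x)$. Hence $\dot h_b<0$, and $h_b<0$ on $(\tau,t']$. But where $\phi^b$ lies below the faces of $V$, no index of $V_2$ belongs to $A(x)$. This is a contradiction.

Thus $W<0$ for $t>\tau$, and so $\psi<\max_{k\in V}\phi^k$ at $x(t)$. By (8), $\gamma=\max_{k\in V_1\cup\{b\}}\gamma^k$ near $x(t)$. The point $x(t)$ is therefore regular, and Proposition 2(b) gives uniqueness. □

Call a pair $(f,x_0)$ *good* if there is only one maximal trajectory from $x_0$ and this trajectory, if bounded, converges to a strict local minimizer of $\gamma$. Otherwise call the pair *bad*.

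**Proposition 7**

Suppose that $\psi$ has no delta point, $f\in\mathcal G$, $|T(x_0)|=1$, and $x_0$ is not critical. If $(f,x_0)$ is bad, then there exist $V$ and $0\le t'<t''\le\infty$ with the following properties.

(i) The trajectory from $x_0$ exists and is unique on $[0,t'')$.

(ii) On $(t',t'')$ it is a nonconstant integral curve of $-v_V$.

(iii) Either $t''<\infty$ and $x(t'')\in E_V$, or $t''=\infty$ and the curve converges to a saddle of $\gamma^V$.

**Proof**

Take a maximal trajectory, defined on $[0,t_{\max})$. Let $\tau$ be the supremum of the times $t<t_{\max}$ such that, on $[0,t]$, the trajectory is unique and is nonregular at only finitely many times. Since $x_0$ is regular, $\tau>0$.

(α) Suppose $\tau<t_{\max}$. By Proposition 5, $T(x(t))$ is a constant set $V$ just before $\tau$. The local pattern is then constant too, so these points are regular. If $x(\tau)\notin E_V$, Proposition 6 contradicts the definition of $\tau$. Hence $x(\tau)\in E_V$. By (G1), $v_V(x(\tau))\ne0$, and the result holds with $t''=\tau$.

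(β) Suppose $\tau=t_{\max}$. The maximal trajectory is then unique. Since the pair is bad, it is bounded and converges to a critical point $\bar x$ which is not a strict local minimizer.

Let $S=T(\bar x)$, and apply Proposition 3 at $\bar x$ with $V=S$ and $v=0$. Eventually $W$ is nonincreasing, and it tends to zero. By (6), it cannot remain positive for ever. Hence it is eventually zero, and $T(x(t))=S$ for all large $t$. It follows that $\mathcal C(x(t))=\mathcal C(\bar x)$ for large $t$. Thus $\bar x$ is regular, and $\gamma=\max_{k\in S}\gamma^k$ near $\bar x$.

Let $\ell\triangleq\sum_{k\in S}\mu^S_k(\bar x)\gamma^k$. Then $\nabla\ell(\bar x)=0$ and $\ell=\gamma^S$ on $M_S$. The multipliers are positive, so near $\bar x$

$$\gamma\ge\ell+\kappa'\operatorname{dist}(\cdot,M_S)$$

for some $\kappa'>0$. Consequently, if $\bar x$ were a local minimizer of $\gamma^S$, which would be strict by (G1), it would be a strict local minimizer of $\gamma$. Hence $\bar x$ is a saddle, and $\dim M_S\ge1$.

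If the trajectory never reaches $\bar x$, take $V=S$ and $t''=\infty$. Otherwise let $t''>0$ be its first arrival time, and let $V$ be the constant value of $T(x(t))$ just before $t''$. An integral curve of $-v_S$ cannot reach an equilibrium in finite time, so $V$ is a proper subset of $S$. By (E1) or (E3), $\bar x\in E_V$. □

## 4. WHEN JAMMING PERSISTS

**Theorem 1**

Suppose that the faces are smooth and in general position, and that $\psi$ has no delta point. There is a dense $G_\delta$ set $\mathcal R\subset\mathcal G$ of costs in $C^\infty(\mathbb R^n)$ with the following property. For every $f\in\mathcal R$ and almost every $x_0$, the maximal trajectory from $x_0$ is unique and, if bounded, converges to a strict local minimizer of $f+\psi$.

**Proof**

Let $\mathcal R$ be the set of $f\in\mathcal G$ such that $(f,x_0)$ is good for almost every $x_0$.

(α) *$\mathcal R$ is a $G_\delta$ set.* The bad pairs in $\mathcal G\times\mathbb R^n$ form a countable union of sets of two kinds.

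A set of the first kind consists of the pairs which have two trajectories on a given compact time interval, lying in a given closed ball, whose uniform distance is at least a given positive number. It is relatively closed.

A set of the second kind consists of the pairs which have a trajectory on $[0,\infty)$, lying in a given closed ball, whose limit is not a strict local minimizer. This set is also relatively closed. To see this, let such pairs $(f_i,x_{0,i})$ tend to $(f,x_0)$, and pass to a limiting trajectory. Suppose that it converges to a strict local minimizer $\bar x$ of $\gamma$. Choose a closed ball $B$ about $\bar x$, as in Proposition 4(b), with $\min_{\partial B}\gamma>\gamma(\bar x)$. For large $i$, the $i$th trajectory enters $B$ at a level below $\min_{\partial B}(f_i+\psi)$. It therefore converges to the only critical point of $f_i+\psi$ in $B$, which is the unique minimizer on $B$. This is a contradiction.

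For each of these relatively closed sets, the measure of its section at $f$ within a closed ball is upper semicontinuous in $f$. It therefore vanishes on a $G_\delta$ subset of $\mathcal G$. Hence $\mathcal R$ is a $G_\delta$ set.

(β) *A random cost.* Choose a countable family $\mathcal X$ of compactly supported smooth functions such that, for each open ball, every smooth function with compact support in that ball is a $C^1$ limit of members supported there. Let $\{\eta_l\}$ list $\mathcal X$ and the monomials of degree at most $n$. Given $f_0$, put

$$f=f_0+\sum_l\varepsilon_l\omega_l\eta_l,$$

where the $\omega_l$ are independent and uniform on $[-1,1]$. The numbers $\varepsilon_l>0$ can be chosen so that the series always converges and $f$ lies in a prescribed neighbourhood of $f_0$. By Proposition 4, $f\in\mathcal G$ almost surely.

Fix $x_0$ with $|T(x_0)|=1$. Almost surely $x_0$ is not critical. We shall show that $(f,x_0)$ is almost surely good. Fubini's theorem then gives $f\in\mathcal R$ almost surely, so that $\mathcal R$ is dense.

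(γ) *Covering the bad costs.* Take a set $V$, rationals $0<t_1<t_2$, and distinct $\chi_1,\dots,\chi_d\in\mathcal X$. Let $Q$ be the union of the supports of the $\chi_i$, and write $f_s\triangleq f+\sum_is_i\chi_i$. Let $\mathcal B$ be the set of $f\in\mathcal G$ with the following three properties.

1. There is exactly one trajectory $x(\cdot)$ from $x_0$ on $[0,t_1]$. It misses $Q$ and ends in $M_V$.
2. The integral curve $\xi$ of $-v_V$ with $\xi(t_1)=x(t_1)$ reaches $E_V$ at a time $t_3>t_2$, or converges to a saddle as $t\to t_3=\infty$. The closure of $\xi([t_2,t_3))$ misses $Q$.
3. If $\xi^s$ is the integral curve with the same initial point for the cost $f_s$, then $(s,t)\mapsto\xi^s(t)\in M_V$ has surjective derivative at $(0,t_2)$.

There are countably many such sets $\mathcal B$. Each is a projection of a Borel set, and so is measurable for the law of $f$. We claim that they cover the costs to which Proposition 7 applies.

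For such a cost, choose rationals $t_1<t_2$ in $(t',t'')$, put $t_3=t''$, and choose $t_*\in(t_1,t_2)$. Since $\gamma$ is nonincreasing along the trajectory and strictly decreasing on $(t',t'')$, a small open ball $B_*$ about $\xi(t_*)$ misses both $x([0,t_1])$ and the closure of $\xi([t_2,t_3))$. It remains to obtain property 3 with functions supported in $B_*$.

Let $\Phi(t)$ be the derivative of the flow on $M_V$ from $\xi(t)$ to $\xi(t_2)$. The variation of $\xi(t_2)$ caused by a perturbation $\chi$ of the cost is

$$-\int_{t_1}^{t_2}\Phi(t)\,\nabla_{M_V}\chi(\xi(t))\,dt.\tag{9}$$

Let $\nu\ne0$ be tangent to $M_V$ at $\xi(t_2)$ and orthogonal to $\dot\xi(t_2)$. Then $\nu(t)\triangleq\Phi(t)^T\nu$ is nonzero and orthogonal to $\dot\xi(t)$, because $\Phi(t)\dot\xi(t)=\dot\xi(t_2)$.

Let $\beta\ge0$ be a nonzero bump function concentrated near $t_*$. Using a tubular neighbourhood of the embedded arc $\xi$, choose $\chi$ supported in $B_*$ with $\chi(\xi(t))=0$ and $\nabla\chi(\xi(t))=\beta(t)\nu(t)$. The inner product of (9) with $\nu$ is then $-\int\beta\|\nu(t)\|^2dt\neq0$.

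Thus the vectors (9), together with $\dot\xi(t_2)$, span the tangent space. Finitely many $\chi$ suffice, and they may be replaced by nearby members of $\mathcal X$. This proves the claim.

(δ) *Each $\mathcal B$ has probability zero.* Fix $f\in\mathcal B$, and suppose also that $f_s\in\mathcal B$. The two costs agree off $Q$. By property 1 they have the same trajectory on $[0,t_1]$, so the curve in property 2 for $f_s$ is $\xi^s$.

From $t_2$ to its endpoint, this curve stays away from $Q$. It is therefore also an integral curve for $f$. Its endpoint is a point of $E_V$, or a saddle, for $f$ as well, since these are local conditions. Hence, with $\Omega_V$ defined by $f$,

$$\xi^s(t)\in\Omega_V\quad\text{for all }t\text{ in some interval starting at }t_2.$$

By property 3 for $f_s$, the map $(s,t)\mapsto\xi^s(t)$ is a submersion near $(s,t_2)$.

The points at which a smooth map is a submersion and takes a value in a null set form a null set. Here that null set contains a time interval over every $s$ with $f_s\in\mathcal B$. Consequently these $s$ form a null subset of $\mathbb R^d$. Conditioning on all the coefficients except those of $\chi_1,\dots,\chi_d$ shows that $\mathcal B$ has probability zero. □

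**Theorem 2**

Suppose that the faces are smooth and in general position, and that $\psi$ has a delta point. There are nonempty open sets $\mathcal O\subset C^\infty(\mathbb R^n)$ and $\mathcal U\subset\mathbb R^n$ with the following property. For every $f\in\mathcal O$ and $x_0\in\mathcal U$, some trajectory from $x_0$ converges to a point at which $f+\psi$ has a negative directional derivative.

**Proof**

Let $z$ be a delta point, so that $\psi$ is given by (3) near $z$. Let $\bar\phi$ be the average of the $\phi^k$, $k\in V$. At points $x\in M_V$ near $z$ we have $\psi(x)=\bar\phi(x)$ and $V\subset A(x)$. Near such a point, $\psi=\max_{k\in V}\phi^k$ if $h_b(x)>0$, and $\psi=\min_{k\in V}\phi^k$ if $h_b(x)<0$.

Let $B$ be a closed ball of small radius $\rho$ about $z$. By general position, there are $x^+,x^-\in M_V$ within $\rho/4$ of $z$ such that $h_b(x^+)>0>h_b(x^-)$. Put

$$f_0(x)\triangleq\tfrac12\|x-x^-\|^2-\bar\phi(x).$$

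For this cost, $\gamma^V=\frac12\|x-x^-\|^2$ and $\nabla\gamma^k=x-x^-+\nabla\phi^k-\nabla\bar\phi$. If $\rho$ is small, it follows that:

(i) the multipliers $\mu^V_k$ are near $1/|V|$, and so positive, on $M_V\cap B$;

(ii) $\gamma^V$ has exactly one critical point in $M_V\cap B$, a nondegenerate minimizer at which $h_b<0$;

(iii) $\gamma^V(x^+)$ is less than every value of $\gamma^V$ on $M_V\cap\partial B$.

These properties persist for all $f$ near $f_0$.

Apply Proposition 3 at $x^+$, where $A(x^+)=V$. Near this point $W\ge0$, and $W(x_0)=O(\|x_0-x^+\|)$. By (6), every trajectory from $x_0$ near $x^+$ reaches $M_V$ in time $O(\|x_0-x^+\|)$, uniformly for $f$ near $f_0$. It therefore does so near $x^+$.

Continue it as an integral curve of $-v_V$. By (iii) this curve remains in $B$. By (i) and Proposition 1 it solves (5), and it converges to the point $\bar x$ in (ii). Near $\bar x$ we have $\gamma=\min_{k\in V}\gamma^k$. Since $|V|\ge2$, some $\nabla\gamma^k(\bar x)$ is nonzero, and its negative is a direction of descent. □

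**Comment:** The trajectory in Theorem 2 is not the only one from $x_0$, since others leave the ridge. The theorem says that the generalized gradient permits jamming throughout $\mathcal O\times\mathcal U$. It does not say that jamming is forced.

**Corollary**

The conclusion of Theorem 1 holds for all smooth faces in general position on $\mathbb R^n$ with pattern $\mathcal C$ if and only if $\mathcal C$ has no delta minor with at most $n+1$ elements. For the penalty function (2), the same criterion applies to the pattern of the regions in (1).

**Proof**

A local pattern is a minor of $\mathcal C$ with at most $n+1$ elements. This proves sufficiency.

Conversely, suppose that such a delta minor exists. Assign to its elements linear functions with affinely independent gradients. Assign the constant $1$ to the indices in $U$, and $-1$ to all other indices. The origin is a delta point. Adding small constants gives general position and preserves the existence of a delta point, so Theorem 2 applies.

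Adjoining the member $\{0\}$ creates no new delta minor, because a delta has no empty or singleton member. For the converse in the case (2), add a positive constant to all the original faces, so that the delta point is infeasible. □

If the sets $I_j$ are pairwise disjoint, so are the members of every minor. Thus **exclusion regions which share no faces always fall under Theorem 1**, provided the faces are smooth and in general position. This includes polyhedral regions. One dense $G_\delta$ set of costs serves for any countable collection of penalty parameters.

Sharing faces need not cause jamming. If every member of $\mathcal C$ has two elements, then $\mathcal C$ is a graph, and for $n\ge2$ the criterion is that this graph has no triangle. Ideal clutters, such as the paths joining two vertices of a network, have no delta minor [4], so bottleneck path values are covered in every dimension. On the other hand, every order statistic other than the maximum and the minimum has the median of three as a minor.

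## 5. DISCRETE ALGORITHMS

Let $\partial_\varepsilon\gamma(x)$ be the convex hull of the sets $\partial\gamma(y)$, $\|y-x\|\le\varepsilon$. The following model includes the subgradient method, for which $\varepsilon_i=0$, and methods which combine gradients taken at nearby points.

**Algorithm 1**

Data: $x_0\in\mathbb R^n$; $\lambda_i>0$ and $\varepsilon_i\ge0$ with $\lambda_i\to0$, $\varepsilon_i\to0$ and $\sum_i\lambda_i=\infty$.

Step 0: Set $i=0$.

Step 1: Choose any $g_i\in\partial_{\varepsilon_i}\gamma(x_i)$.

Step 2: Set $x_{i+1}=x_i-\lambda_ig_i$. Replace $i$ by $i+1$ and return to Step 1. □

A sequence generated in this way has *mesh at most $\delta$* if $\lambda_i,\varepsilon_i\le\delta$ for all $i$.

**Theorem 3**

(a) Under the hypotheses of Theorem 1, let $f\in\mathcal R$. For almost every $x_0$ whose trajectory is bounded, there are a strict local minimizer $\bar x$ of $\gamma$ and a $\delta>0$ such that every sequence from $x_0$ of mesh at most $\delta$ converges to $\bar x$.

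(b) Under the hypotheses of Theorem 2, let $f\in\mathcal O$ and $x_0\in\mathcal U$. For every $\delta>0$, some sequence from $x_0$ of mesh at most $\delta$ converges to a point which is not a local minimizer of $\gamma$.

**Proof**

(a) Interpolate the sequence linearly, allotting time $\lambda_i$ to step $i$. We use the following standard consequence of upper semicontinuity [12, 13]. If the trajectories from a compact set remain in a bounded set during a given finite time, then interpolants starting in that set with sufficiently small mesh are uniformly close to trajectories during that time.

Let $(f,x_0)$ be good, with limit $\bar x$. Choose a closed ball $B$ about $\bar x$ in which $\bar x$ is the only critical point and the unique minimizer. Put

$$Y_\eta\triangleq\{x\in B\mid\gamma(x)\le\gamma(\bar x)+\eta\},$$

and fix $\eta_0>0$ so that $Y_{\eta_0}$ misses $\partial B$.

Trajectories cannot leave $Y_{\eta_0}$. For $0<\eta\le\eta_0$, the function $\gamma$ decreases along them at a rate bounded away from zero outside $Y_{\eta/2}$. They therefore all lie in $Y_{\eta/2}$ after some time $t_\eta$. Hence an interpolant of sufficiently small mesh which is in $Y_{\eta_0}$ at time $t$ lies in $Y_\eta$ throughout $[t+t_\eta,t+2t_\eta]$.

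The trajectory from $x_0$ is unique, so for small $\delta$ the interpolant reaches $Y_{\eta_0}$. Repeating the preceding statement with $\eta=\eta_0$ shows that it eventually remains there. The mesh of its tail tends to zero, so it eventually remains in every $Y_\eta$. Thus $x_i\to\bar x$.

(b) Sample the trajectory of Theorem 2 at the times $\sum_{l<i}\lambda_l$, and let $C$ bound its speed. Its mean velocity during step $i$ belongs to $-\partial_{C\lambda_i}\gamma(x_i)$. The sampled sequence is therefore generated by Algorithm 1 with $\varepsilon_i=C\lambda_i$, and its mesh can be made arbitrarily small. □

**Comment:** The bound $\delta$ in (a) depends on $x_0$. Also, a local minimizer of $\gamma_c$ need not be feasible. When it is feasible, it is a local minimizer for (1), as noted in [1].

## 6. CONCLUSION

For smooth faces in general position, persistent jamming of generalized gradient descent is governed by the way in which the exclusion regions share their faces. Without a delta point, and for a generic cost, almost every bounded trajectory reaches a strict local minimizer, with no noise and no enumeration of search directions. With a delta point, jamming is possible on an open set of costs and initial points. Thus the algorithms of [1] provide, for every cost and initial point, a safeguard which regions with distinct faces need only exceptionally in the small-step limit. We have not determined whether linear perturbations of the cost suffice in Theorem 1.

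## 7. REFERENCES

[1] D Q Mayne and E Polak, "Algorithms for Optimization Problems with Exclusion Constraints", Memorandum UCB/ERL M85/33, University of California, Berkeley, 1985.

[2] F H Clarke, "Optimization and Nonsmooth Analysis", Wiley, New York, 1983.

[3] A Lehman, "On the Width-Length Inequality", Mathematical Programming, Vol 17, pp 403-417, 1979.

[4] G Cornuéjols, "Combinatorial Optimization: Packing and Covering", SIAM, Philadelphia, 2001.

[5] D Davis, D Drusvyatskiy and L Jiang, "Active Manifolds, Stratifications, and Convergence to Local Minima in Nonsmooth Optimization", arXiv:2108.11832.

[6] P Bianchi, W Hachem and S Schechtman, "Stochastic Subgradient Descent Escapes Active Strict Saddles on Weakly Convex Functions", arXiv:2108.02072.

[7] J Li, "Nonminimizing Attraction of Stochastic Subgradient Methods on Semialgebraic Functions", arXiv:2610.11298.

[8] S Li and J Hu, "Stochastic Subgradient Descent at Sharply Repulsive Points: A Bounded Noise Counterexample and Gaussian Noise Avoidance", arXiv:2610.07777.

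[9] W L Hare and A S Lewis, "Identifying Active Constraints via Partial Smoothness and Prox-Regularity", J Convex Analysis, Vol 11, pp 251-266, 2004.

[10] J Shen and J-S Pang, "Linear Complementarity Systems: Zeno States", SIAM J Control & Opt., Vol 44, pp 1040-1066, 2005.

[11] S Smale, "On Gradient Dynamical Systems", Annals of Mathematics, Vol 74, pp 199-206, 1961.

[12] M Benaïm, J Hofbauer and S Sorin, "Stochastic Approximations and Differential Inclusions", SIAM J Control & Opt., Vol 44, pp 328-348, 2005.

[13] J-P Aubin and A Cellina, "Differential Inclusions", Springer, Berlin, 1984.

[14] M W Hirsch, "Differential Topology", Springer, New York, 1976.

## APPENDIX

**Proof of Proposition 4**

(a) Each of (G1)-(G3) is an open condition when restricted to a compact subset of the manifold concerned. Hence $\mathcal G$ is a $G_\delta$ set.

We use the parametric transversality theorem [14]: if a smooth family of maps is transverse to a submanifold, so is almost every member. Adding a linear function to $f$ changes $v_V(x)$ by an arbitrary tangent vector. This gives (G1), the second part because $\dim M_{V\cup\{b\}}<\dim M_V$.

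On $M_{V\cup\{b\}}$, the function $L_Vh_b$ depends affinely and nontrivially on $\nabla f(x)$. So does each $\mu^V_k$ if $|V|\ge2$, while $\mu^V_k\equiv1$ if $|V|=1$. This gives (G2).

Finally, let $w\ne0$ be the gradient of $h_b$ on $M_V$ at a point of $M_{V\cup\{b\}}$. By induction on $i$,

$$L_V^ih_b=D^if\,[v_V,\dots,v_V,w]+\text{terms involving derivatives of }f\text{ of order less than }i.$$

Where $v_V\neq0$, this triangular form shows that $(L_Vh_b,\dots,L_V^nh_b)$ is a submersion in the coefficients of $P$. Since $\dim M_{V\cup\{b\}}<n$, for almost every $P$ it has no zero at which $v_V\ne0$. Together with (G1), this gives (G3).

(b) Criticality gives $v_S(\bar x)=0$, with multipliers which are nonnegative and supported in $A(\bar x)$. If $\mu^S_b(\bar x)=0$, then $v_{S\setminus\{b\}}(\bar x)=0$, contrary to (G1). Hence all the multipliers are positive and $A(\bar x)=S$.

Near $\bar x$ we have $T(x)\subset S$, and every critical point $x$ is a zero of $v_{T(x)}$. By (G1), $v_V(\bar x)\ne0$ for each nonempty proper subset $V$ of $S$, and the zero of $v_S$ at $\bar x$ is nondegenerate. The last assertion follows from continuity and the inverse function theorem.

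(c) By Proposition 2, $\int_0^\infty\|\dot x\|^2dt<\infty$. Near a noncritical point the speed is bounded away from zero. If such a point were a limit point, the trajectory, having bounded speed, would spend infinite time near it. Thus every limit point is critical. The limit set is connected and critical points are isolated, so it is a single point. □

**Proof of Proposition 5**

(α) *Lifting to the graph.* Let $S=T(x(\tau))$, and for $k\in S$ put $H^k(x,r)\triangleq\gamma^k(x)-r$. By general position, these functions have linearly independent gradients at $(x(\tau),\gamma(x(\tau)))$.

For $V\subset S$, possibly empty, let $\Sigma_V$ be the common zero set near this point of the $H^k$, $k\in V$. Let $X_V$ be the orthogonal projection of $(0,-1)\in\mathbb R^n\times\mathbb R$ onto its tangent space. If $V\ne\emptyset$, then $\Sigma_V$ is the graph of $\gamma^V$ and

$$X_V=-\frac{(v_V,\|v_V\|^2)}{1+\|v_V\|^2}.$$

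Make the bi-Lipschitz change of time $ds=(1+\|\dot x\|^2)\,dt$, with $s=0$ at $t=\tau$. By Proposition 2, the curve $\zeta\triangleq(x,\gamma(x))$ satisfies, for almost all small $s<0$,

$$\dot\zeta=X_{T(s)}(\zeta),\qquad T(s)=\{k\in S\mid H^k(\zeta(s))=0\}.$$

Suppose that $V$ and $U\ne\emptyset$ are disjoint subsets of $S$, and that

$$V\subset T(s)\subset V\cup U\quad\text{for all small }s<0.$$

This holds initially with $V=\emptyset$ and $U=S$. We shall show that, for some $k\in U$, the function $H^k(\zeta(s))$ is either zero for all small $s<0$ or nonzero for all small $s<0$. That index can then be moved to $V$ or deleted from $U$. After finitely many repetitions $U$ is empty, which proves the proposition.

(β) *The leading term.* Let $H\triangleq(H^k)_{k\in U}$, restricted to $\Sigma_V$. Let $N$ be the matrix whose columns are the gradients of its components on $\Sigma_V$. Put $G\triangleq N^TN$, which is positive definite, and $u\triangleq N^TX_V$. Write $I=I(s)\triangleq T(s)\cap U$, and let $Z_I\triangleq\{y\in\mathbb R^U\mid y_k=0,\ k\in I\}$.

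Since $\dot\zeta$ is the projection of $X_V$ onto the tangent space of $\Sigma_{V\cup I}$, we have almost everywhere

$$\dot\zeta=X_V-N\nu,\qquad \dot H=u-G\nu\in Z_I,\tag{A1}$$

where $\nu$ is supported in $I$. In particular, $\|\nu\|\le C\|u(\zeta)\|$.

Let $\xi$ be the integral curve of $X_V$ with $\xi(0)=\zeta(0)$. The function $H(\xi(s))$ vanishes to finite order at $s=0$. For $V=\emptyset$ the order is one, and otherwise this follows from (G3). Thus, for $s<0$, some integer $p\ge1$ and some vector $a\ne0$,

$$H(\xi(s))=a|s|^p+O(|s|^{p+1}),\qquad u(\xi(s))=-pa|s|^{p-1}+O(|s|^p).$$

By (A1),

$$\|\dot\zeta-\dot\xi\|\le C\big(|s|^{p-1}+\|\zeta-\xi\|\big).$$

Gronwall's inequality, applied backwards from $s=0$, gives $\zeta-\xi=O(|s|^p)$. Consequently

$$H(\zeta)=O(|s|^p),\qquad u(\zeta)=-pa|s|^{p-1}+O(|s|^p),\qquad \nu=O(|s|^{p-1}).$$

Put $G_0\triangleq G(\zeta(0))$ and $\langle y,y'\rangle_*\triangleq y^TG_0^{-1}y'$. Let $a_I$ be the projection of $a$ onto $Z_I$ in this inner product. The vector $G_0\nu$ is $*$-orthogonal to $Z_I$, and $G(\zeta)=G_0+O(|s|)$. Projecting (A1) therefore gives

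$$\dot H=-p|s|^{p-1}\big(a_I+O(|s|)\big).\tag{A2}$$

(γ) *Convergence after rescaling.* Put $y\triangleq H(\zeta)/|s|^p$ and $\theta\triangleq-p\log|s|$. Then $y$ is bounded, $y\in Z_I$, and by (A2)

$$\frac{dy}{d\theta}=y-a_I+O(e^{-\theta/p}).$$

Since $y-a_I\in Z_I$ and $a-a_I$ is $*$-orthogonal to $Z_I$,

$$\frac{d}{d\theta}\,\tfrac12\|y-a\|_*^2=\|y-a_I\|_*^2+O(e^{-\theta/p}).$$

Hence the squared distance from $y$ to the finite set $\{a_I\mid I\subset U\}$ is integrable in $\theta$. As $y$ is Lipschitz in $\theta$, this distance tends to zero, and $y$ converges to a point of that set.

If the limit is nonzero, some $H^k(\zeta(s))$ is nonzero for all small $s<0$, as required.

(δ) *The case $y\to0$.* Let $U'\ne\emptyset$ be the support of $G_0^{-1}a$, and put $w(s)\triangleq\langle a,H(\zeta(s))\rangle_*$. If $U'\subset I(s)$, then $w(s)=0$. Otherwise $a_I\ne0$, and (A2) gives, for almost all such small $s$,

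$$\dot w=-p|s|^{p-1}\big(\|a_I\|_*^2+O(|s|)\big)\le-\kappa|s|^{p-1},$$

where $\kappa>0$ is a constant.

Thus $w$ is nonincreasing, with $w(0)=0$. If $w$ were positive for all small $s<0$, we would have $w\ge\kappa|s|^p/p$, contrary to $y\to0$. Hence $w$ vanishes on an interval ending at $0$. On that interval $U'\subset I(s)$ almost everywhere. By continuity, $H^k(\zeta(s))=0$ throughout the interval for every $k\in U'$. This completes the induction. □
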